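# The Price of Invariance in Subspace Clustering with Small Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Data-dependent sparse subspace clustering (DD-SSC) uses an objective whose minimizers keep their supports under invertible feature transformations and column scalings. We determine what this invariance costs under arbitrarily small worst-case noise. Consider $n$ points in general position on a bounded number of $r$-dimensional subspaces of $\mathbb R^d$ that meet pairwise only at the origin. Assume $d>2r$ and put $k=\lfloor (d-1)/r\rfloor$. At every positive noise level, every invariant method links a fraction $\Omega(n^{-1/k})$ of the points to a wrong subspace on some instance with just two orthogonal subspaces. Conversely, we construct an invariant method, not claimed to be efficient, with error $O(n^{-1/k})$ whenever the noise is sufficiently small relative to the margin of general position. Further examples show that invariance can require $\exp(\Omega(d/r))$ samples, and that global minimizers of the invariant DD-SSC objective can be wrong at every point.

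## 1 INTRODUCTION

In subspace clustering one receives unlabeled points lying near several low-dimensional subspaces and must decide which belong together. We use the following model.

**Definition 1** *Fix integers $m\ge2$, $r\ge1$ and reals $0<\eta\le1$, $0<\epsilon\le\eta/4$. Clean data consist of unit vectors $y_j\in\mathcal S_{\ell(j)}$, $j\in[n]$, on at least two and at most $m$ subspaces of $\mathbb R^d$, with each label used more than $r$ times. For $a\ne b$, any $r$ points with label $b$, once projected onto $\mathcal S_a^\perp$, must form a matrix with least singular value at least $\eta$. The class $\mathcal D(m,r,\eta,\epsilon)$ consists of all pairs $(X,\ell)$, with $X=[x_1,\dots,x_n]$, such that $\|x_j-y_j\|_2\le\epsilon$ for all $j$, for some such clean data.*

For generic points the singular value condition holds with some $\eta>0$ whenever $\dim\mathcal S_b-\dim(\mathcal S_a\cap\mathcal S_b)\ge r$ for all $a\neq b$. Dependent and intersecting subspaces are therefore allowed. Throughout,

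$$d>2r,\qquad k=\left\lfloor\frac{d-1}{r}\right\rfloor\ge2. \tag{1}$$

Sparse subspace clustering (Elhamifar and Vidal, 2013) represents each $x_i$ using the matrix $X_{\bar i}$ of the other columns, in the hope that only points from its own subspace appear. Its $\ell_1$ version provably tolerates noise (Soltanolkotabi et al., 2014; Wang and Xu, 2016), but the guarantees depend on angles and norms, and hence on the coordinates. Xin et al. (2017) address this dependence with DD-SSC, which minimizes

$$f(z;X_{\bar i},\alpha)=\inf_{\gamma\ge0}\ \sum_j\frac{z_j^2}{\gamma_j}+\log\det\left(X_{\bar i}\,\mathrm{diag}[\gamma]\,X_{\bar i}^\top+\alpha I\right)\quad\text{s.t. }x_i=X_{\bar i}z. \tag{2}$$

Their Theorem 2 states that, at $\alpha=0$, the supports of the minimizers do not change when $X$ becomes $WXS$. Here and below, $W$ is invertible and $S$ is invertible and diagonal.

A positive $\alpha$ accommodates noise but gives up this property. We ask whether any method can have both, and answer as follows.

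- No invariant method has worst-case error of smaller order than $n^{-1/k}$, however small $\epsilon>0$ is (Theorem 1). No computational assumption is involved.
- An invariant method attains this order on all of $\mathcal D$ when $\epsilon$ is below a fixed power of $\eta/2$. For $r=1$, any $\epsilon\le\eta/4$ is allowed (Theorem 2).

Several lines of work come close. Wang et al. (2016) show that $\ell_0$ minimization, which is invariant, solves the noiseless problem, and suggest that $\ell_1$ may be preferable under noise. Tyler's estimator respects both symmetries and recovers a single noiseless subspace down to a sharp inlier fraction (Lerman and Zhang, 2026). For suitably separated Gaussian mixtures, affine-invariant clustering needs only polynomially many samples (Brubaker and Vempala, 2008; Davis et al., 2021). Biau et al. (2012) prove consistency of an affine-invariant nearest-neighbor rule that counts hyperplane crossings. We know of no earlier minimax rate for invariant subspace clustering.

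Our method uses the reweighting technique of Chazelle and Welzl (1989). With classical sign-pattern bounds, that technique gives the rate $n^{-1/(d-1)}$. The improvement to $n^{-1/k}$ rests on a new bound on how the clusterings of different matrices $WXS$ can overlap (Lemma 1).

## 2 INVARIANT SELF-EXPRESSION

**Methods and Losses:** A *method* maps each $X$ with nonzero columns to an $n\times n$ matrix $Z(X)$ with zero diagonal. It need not satisfy $X=XZ$. It is *invariant* if $Z(WXS)$ and $Z(X)$ always have the same support. It is *equivariant* if, more strongly, $Z(WXS)=S^{-1}Z(X)S$.

A column $z_i$ is *subspace optimal* if it is nonzero and supported on points with label $\ell(i)$. Let $\mathrm{err}$ be the fraction of columns that are not subspace optimal. Since tiny wrong coefficients may be harmless, we also use the feature detection error of Soltanolkotabi and Candès (2012),

$$\mathrm{fde}=\frac1n\sum_i\frac{\sum_{j:\ell(j)\ne\ell(i)}|Z_{ji}|}{\|z_i\|_1},$$

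where the fraction is taken to be one if $z_i=0$. Always $\mathrm{fde}\le\mathrm{err}$.

**Relation to DD-SSC:** Choosing among the minimizers of (2) at $\alpha=0$, by a rule that sees only their supports, gives an invariant method. The iterations of Xin et al. that start from the $\ell_1$ solution use the given coordinates and need not be invariant.

**An Equivariant Method:** Given $m,r,\eta,\epsilon$, let $\mathcal F(X)$ be the family of sets $T\subset[n]$ that occur as a cluster of $\ell$ for some $W,S,\ell$ with $(WXS,\ell)\in\mathcal D$. An invariant method must respect all these clusters at once. Say that $T$ *cuts* $U$ if $U$ meets both $T$ and its complement. A *circuit* is a minimal linearly dependent set of columns.

Start with $R=[n]$ and weight one on each $T\in\mathcal F(X)$. While $|R|>d$:

1. Choose a $(d+1)$-subset $U\subset R$ minimizing the total weight of the sets that cut it.
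2. Choose a circuit in $U$ and an index $i$ in that circuit. Let $z_i$ be the unique representation of $x_i$ by the rest of the circuit.
3. Double the weight of each set that cuts $U$, and delete $i$ from $R$.

Represent each remaining column through a circuit containing it, or by zero if there is none. Break all ties lexicographically.

The circuits and $\mathcal F(X)$ are the same for $X$ and $WXS$, so the method is equivariant. It represents exactly every column that lies in the span of the others.

## 3 ANALYSIS OF INVARIANT METHODS

Proofs for this section appear in the supplementary material below.

**A Limit for Every Method:** At zero noise, with orthogonal subspaces, every circuit lies within one cluster, so invariance costs nothing. Any positive noise changes this.

**Theorem 1** *Assume (1) and $n\ge\binom{2k+r}{k}$. There is $\eta_0=\eta_0(d,r,n)>0$, equal to $1$ if $r=1$, with the following property. For every $0<\epsilon\le\eta_0/4$ there is a finite list of instances in $\mathcal D(2,r,\eta_0,\epsilon)$, each on two orthogonal $r$-dimensional subspaces, such that on average over the list:*

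1. *every invariant method has $\mathrm{err}\ge\frac1{2k}n^{-1/k}$;*
2. *every equivariant method has $\mathrm{fde}\ge\frac1{4k}n^{-1/k}$.*

For small $\epsilon$, linking each point to its most correlated neighbor makes no error on these instances. The instances are all transforms of a single matrix. Consequently the first bound also limits any method, invariant or not, whose guarantee is to hold uniformly over unknown $W$ and $S$.

**Attaining the Limit:** The exponent in Theorem 1 is exact.

**Theorem 2** *Assume (1). There are an absolute constant $C$ and a number $\kappa=\kappa(d,m)$ such that, if $\epsilon\le(\eta/2)^\kappa$, the method of Section 2 satisfies*

$$\mathrm{err}\le C\,m^2d^{5/2}\,n^{-1/k}$$

*on every instance of $\mathcal D(m,r,\eta,\epsilon)$. If $r=1$, the same bound holds for all $\epsilon\le\eta/4$.*

Thus, for $n\ge\binom{2k+r}{k}$, $\eta\le\eta_0$ and $\epsilon$ as in Theorem 2, both losses obey

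$$\frac{1}{4k}\,n^{-1/k}\ \le\ \inf_{\text{equivariant}}\ \sup_{\mathcal D}\ \text{loss}\ \le\ C\,m^2d^{5/2}\,n^{-1/k}.$$

For $\mathrm{err}$, the infimum may also be taken over all invariant methods.

**The Source of the Exponent:** Membership in a cluster imposes at least $r$ approximate linear conditions, and a nonzero vector can satisfy $k$ generic groups of $r$ conditions. This count drives Theorem 1. It does not prove an upper bound, because the transformations may be highly degenerate and act at unrelated scales. The next lemma handles those cases. The *cells* of $T_1,\dots,T_s$ are the $2^s$ intersections obtained by choosing each $T_p$ or its complement.

**Lemma 1** *Let $s=k+1$, $t=smr$ and $\epsilon\le(\eta/2)^\kappa$. For any $T_1,\dots,T_s\in\mathcal F(X)$, either some cell is empty or at least two cells have fewer than $t$ points.*

Having two small cells matters. With only one, the subsequent counting would give the exponent $1/(k+1)$.

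## 4 EXAMPLES

In Theorem 1 the smaller cluster has about $n^{1-1/k}$ points, and the clean data do not span $\mathbb R^d$. The first example shows that neither feature is needed for the lower bound on $\mathrm{err}$.

**Balanced Clusters That Span the Space:** Let $d=mr$ with $m\ge3$, so that $k=m-1$. The subspaces are the $m$ coordinate blocks. Fix unit vectors $a_1,\dots,a_n\in\mathbb R^r$, any $r$ of which are independent. Clean point $j$ is $a_j$ placed in block $\ell(j)$.

**Proposition 1** *Fix $0<\beta<1$. For all large $n$ and every $\epsilon>0$, every invariant method has $\mathrm{err}\ge\frac{\beta}{2k}n^{-1/k}$ on an $\epsilon$-perturbation of such data whose cluster sizes differ by at most $\beta n+1$.*

*Proof.* Let $M=\lfloor(\beta n)^{1/k}\rfloor$. To each $u\in[M]^k$ assign one *grid point*

$$x_j=(L^{u_1}a_j,\dots,L^{u_k}a_j,\ a_j).$$

Place the other points exactly in the blocks, as evenly as possible. For $p\in[k]$ and $\tau\in\{\frac12,\frac32,\dots,M+\frac12\}$, multiply block $p$ by $L^{-\tau}$, block $m$ by one, and the other blocks by $L^{-M-1}$. Then normalize the columns.

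For large $L$ this gives an instance in which a grid point has label $p$ if $u_p>\tau$ and label $m$ otherwise. The other points keep their labels. Each grid point is separated from any given other point in at least one of these $k(M+1)$ instances. Its support is the same in all of them, so it fails at least once. Some instance therefore has at least $M^k/(k(M+1))$ failures. For large $n$ this is at least $(\beta n)^{1-1/k}/(2k)$. ∎

Here it is the *joint* invariance that is costly. For small $\epsilon$, choosing the neighbor with the largest absolute cosine is $S$-invariant and makes no error. Choosing the largest off-diagonal entry, in absolute value, in each column of $X^\top(XX^\top)^{-1}X$ is $W$-invariant and also makes no error. Indeed, at the clean data this matrix of Costeira and Kanade (1998) is continuous and block diagonal, with a nonzero off-diagonal entry in every column.

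**Independent Samples in High Dimension:** Now draw labels independently and uniformly from $[m]$. Draw clean points uniformly from the unit spheres of $m$ orthogonal $r$-dimensional subspaces. Put $B=\lfloor d/(mr)\rfloor$.

**Proposition 2** *For every $\epsilon>0$ there is i.i.d. noise of norm at most $\epsilon$, independent of the clean data, under which every invariant method has*

$$\mathbb E\,\mathrm{err}\ge1-\frac1m-\sqrt{\frac{\log n}{2B}}.$$

*Equivariant methods obey the same bound for $\mathrm{fde}$.*

*Proof.* Stack $B$ independent clean data sets in $\mathbb R^{mr}$ and pad with zero rows to get $X$. Let $W_b$ move block $b$ to the top and multiply the other blocks by $\epsilon/\sqrt B$. The instances $W_bX$, labeled by block $b$, have a common law of the required form.

Let $\pi_{ij}$ be the fraction of blocks in which $i$ and $j$ share a label. Averaged over $b$, the relevant loss of column $i$ is at least $1-\max_{j\ne i}\pi_{ij}$. Each $\pi_{ij}$ is a mean of $B$ independent Bernoulli$(1/m)$ variables. Hoeffding's lemma gives $\mathbb E\max_{j\neq i}\pi_{ij}\le1/m+\sqrt{\log n/(2B)}$. ∎

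For $m=2$, expected error $1/4$ thus requires $\log n\ge\lfloor d/2r\rfloor/8$. By Theorem 2, $\log n=O((d/r)\log d)$ suffices as $\epsilon\to0$.

**The DD-SSC Objective:** Global minimization of (2) at $\alpha=0$ does not attain the optimal rate.

**Proposition 3** *Assume (1), and let $n\ge2(r+2)$ be a multiple of $r+2$. Generic data on two orthogonal $r$-dimensional subspaces, with suitable cluster sizes, have arbitrarily small perturbations on which every choice of global minimizers of (2) at $\alpha=0$ has $\mathrm{err}=1$.*

*Proof.* Form groups consisting of points $y_1,\dots,y_{r+1}$ from one subspace and $y_0$ from the other, using groups of both kinds. Replace $y_1$ by $y_1+\tau y_0$ with small $\tau\ne0$. Each group is now a circuit. Apply to each group its own generic linear map near the identity. Proper subsets of groups are sent to generic vectors, so every dependent set of at most $d$ columns contains a whole group.

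At $\alpha=0$, the objective equals $-\infty$ exactly when the support of $z$ has rank below $d$. This value is attained, since $r+1<d$. The support of a global minimizer therefore contains an independent set $J$ with $|J|<d$ such that $J\cup\{i\}$ is dependent. That set contains a group, which must be the group of $i$. Every group carries both labels. ∎

## 5 CONCLUSION

Under small worst-case noise, the error of the invariant DD-SSC objective can be improved from one to order $n^{-1/\lfloor(d-1)/r\rfloor}$ without losing invariance, and no further.

Our upper bound has limits. The method is not claimed to be efficient, the exponent $\kappa$ is large, and we control false connections but not graph connectivity. For $r\ge2$ and noise as large as $\eta/4$, we obtain only the rate $n^{-1/(d-1)}$, by applying Theorem 2 with $r=1$. The optimal rate under Gaussian noise remains open.

## SUPPLEMENTARY MATERIAL

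We use four classical facts.

- **Knaster–Kuratowski–Mazurkiewicz (KKM).** Let $F_1,\dots,F_s$ be closed subsets of the probability simplex in $\mathbb R^s$. If every $u$ lies in some $F_p$ with $u_p>0$, then the $F_p$ have a common point.
- **Sauer–Shelah.** A subset of $\{0,1\}^M$ with VC dimension at most $v$ has at most $\sum_{i\le v}\binom Mi$ elements. This sum is at most $(M+1)^v$, and at most $(eM/v)^v$ if $M\ge v$.
- **Edge density** (Haussler, 1995). Such a subset spans at most $v$ times as many cube edges as it has elements.
- **Sign patterns** (Warren, 1968). Any $M\ge v$ polynomials of degree at most two in $v$ real variables have at most $(8eM/v)^v$ strict sign patterns.

### A Proof of Theorem 1

**Construction.** Let $M$ be the largest integer with $\binom Mk\le n$. Then $M\ge2k+r$, and

$$\binom Mk\ge\frac12\binom{M+1}k>\frac n2,\qquad M\le k\,n^{1/k}. \tag{3}$$

Give the first $\binom Mk$ indices $j$ the distinct $k$-subsets $I_j\subset[M]$, and put $I_j=\emptyset$ for the rest. Draw independent standard Gaussian matrices $A_0,A_1,\dots,A_M\in\mathbb R^{r\times d}$ and vectors $h_j\in\mathbb R^d$. Let $x_j$ be the orthogonal projection of $h_j$ onto $\bigcap_{p\in I_j}\ker A_p$. This space is nonzero because $kr<d$.

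**General position.** We claim that any $r$ of the $x_j$ are almost surely independent. Renumber them $1,\dots,r$. Their Gram determinant is a rational function of the Gaussian entries wherever the stacked matrices $(A_p)_{p\in I_q}$, $q\le r$, have full row rank. It suffices to find one such point at which it is nonzero.

Set $h_q=e_q$, and set column $q$ of $A_p$ to zero whenever $p\in I_q$. Leave the other entries generic. Fix $q$ with $I_q\ne\emptyset$. For each $q'\le r$ other than $q$, choose $p\in I_q\setminus I_{q'}$ and match row $q'$ of $A_p$ with column $q'$. Match the other $kr-r+1\le d-r$ rows of the stack with distinct columns beyond the $r$-th. All matched entries are unconstrained, so the stack has full row rank. Its kernel contains $e_q$. Hence $x_q=e_q$ for all $q\le r$, and the Gram determinant is one.

The matrix $A_0$ is independent of all the $x_j$, and $A_p$ is independent of those with $p\notin I_j$. We can therefore fix an outcome in which any $r$ of the vectors $A_0x_j$ are linearly independent, and so are any $r$ of the vectors $A_px_j$ with $p\notin I_j$, for each $p$. We may also assume that each stack of $A_0$ and $A_p$ has rank $2r$.

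**The instances.** Complete the rows of $A_0$ and $A_p$ to a basis by a matrix $D_p$. For $p\in[M]$ put

$$W_p=\begin{bmatrix}A_0\\ LA_p\\ L^{-1}D_p\end{bmatrix},\qquad \nu_{pj}=\begin{cases}\|A_0x_j\|,&p\in I_j,\\ L\|A_px_j\|,&p\notin I_j,\end{cases}\qquad S_p=\mathrm{diag}[1/\nu_{pj}].$$

As $L\to\infty$, column $j$ of $W_pXS_p$ tends to $(A_0x_j/\|A_0x_j\|,0,0)$ if $p\in I_j$, and to $(0,A_px_j/\|A_px_j\|,0)$ otherwise. Both clusters have at least $M-1>r$ points. The limits are clean data for some $\eta_0>0$ independent of $L$, and $\eta_0=1$ works when $r=1$.

Choose $L$ so large that all columns are within $\epsilon$ of their limits, and that $\nu_{pj}\ge n\,\nu_{pj'}$ whenever $p\notin I_j$ and $p\in I_{j'}$.

**The errors.** Let $Z=Z(X)$ and $i\le\binom Mk$. If $z_i=0$, column $i$ has loss one in every instance. Otherwise choose $j$ maximizing $|Z_{ji}|$, and then $p\in I_i\setminus I_j$. In instance $p$ the points $i$ and $j$ have different labels, so an invariant method fails at $i$.

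For an equivariant method, the entries of column $i$ in instance $p$ are $\nu_{pj'}Z_{j'i}/\nu_{pi}$. By the choice of $L$, the absolute value of the entry at $j$ is at least the total mass on the correct cluster. So column $i$ contributes at least $1/2$ to the sum defining $\mathrm{fde}$.

Averaged over the $M$ instances, the two losses are therefore at least $\binom Mk/(nM)$ and half of that, respectively. Now apply (3). ∎

### B Proof of Lemma 1

Suppose that all cells are nonempty and that all but one, which we call *exceptional*, have at least $t$ points. Let $Q$ consist of one index $j_0$ from the exceptional cell and $t$ indices from each other cell.

We will find $sr+1$ independent columns of $X$. This is impossible, since $sr=(k+1)r\ge d$. Independence will be certified by rescaling to a dominant block diagonal, an idea familiar from tropical rank (Develin et al., 2005).

**Step 1: A matrix for each side.** For each $p$, fix $W$, $S$ and labeled clean data witnessing $T_p\in\mathcal F(X)$. Let $\Pi$ project onto the orthogonal complement of the subspace belonging to $T_p$. Call $(p,+)=T_p$ and $(p,-)=[n]\setminus T_p$ the *sides* of $T_p$, and treat the $2s$ sides as distinct objects. Put

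$$A_{(p,+)}=W,\qquad A_{(p,-)}=\epsilon^{-1/2}\Pi W,\qquad e^{g_p(j)}=\begin{cases}1/|S_{jj}|,&j\in T_p,\\ \epsilon^{-1/2}/|S_{jj}|,&j\notin T_p.\end{cases}$$

For a side $c$ of $T_p$, Definition 1 gives two properties of the vectors $e^{-g_p(j)}A_cx_j$:

(a) Their norm is at most $2$ if $j\in c$, and at most $2\sqrt\epsilon$ if $j\notin c$.

(b) Any $r$ or fewer of them with $j\in c$ and a common label have least singular value at least $\eta-\sqrt r\,\epsilon\ge\eta/2$.

**Step 2: Generic offsets.** Set

$$\Delta=\tfrac14\log(1/\epsilon),\qquad N=3^s(s^22^st)^{2s},\qquad\lambda=\Delta/(5sN).$$

Consider pairs $(\xi,b)$ where $\xi\in\{0,\pm1\}^s$ is nonzero and $b$ is a sum of at most $2s$ numbers of the form $g_p(j)-g_{p'}(j)$ with $j\in Q$. There are at most $N$ pairs. For each, the slab $|\xi\cdot\theta+b|\le2s\lambda$ occupies at most a fraction $4s\lambda/\Delta$ of $[0,\Delta]^s$. So we can fix $\theta\in[0,\Delta]^s$ with

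$$|\xi\cdot\theta+b|>2s\lambda\quad\text{for all these pairs.} \tag{4}$$

**Step 3: Balancing the sides.** For $u$ in the probability simplex, put $w_{(p,-)}=\log u_p$ and $w_{(p,+)}=\log u_p+\theta_p$, with $\log0=-\infty$. A side $c$ of $T_p$ has *score* $w_c+g_p(j)$ at each $j\in c\cap Q$. Let $H(j)$ be the largest score at $j$, which is finite. A side *wins* $j$ if it attains this score, with ties allowed. It is *heavy* if it wins $j_0$ or wins at least $mr$ points of $Q$.

Let $F_p$ be the set of $u$ for which both sides of $T_p$ are heavy. It is closed, because winning is a system of weak linear inequalities in $u$. Also $u\in F_p$ implies $u_p>0$.

These sets cover the simplex. Otherwise, for some $u$, we could choose a side of each $T_p$ that is not heavy. The chosen sides intersect in a cell, and each point of $Q$ in that cell is won by one of them. One of them then wins $j_0$ or at least $t/s=mr$ points, a contradiction. By KKM we can fix $u$ for which all $2s$ sides are heavy. All $w_c$ are then finite.

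**Step 4: Removing ties.** Form a graph $G$ on the sides. Join two sides if both have score at least $H(j)-\lambda$ at a common point $j\in Q$. Along such an edge, $w$ changes by a number $g_p(j)-g_{p'}(j)$, up to an error of at most $\lambda$.

Add $s$ extra edges, joining $(p,+)$ to $(p,-)$. Along these, $w$ changes by $\pm\theta_p$. A simple cycle has at most $2s$ edges, and the changes around it sum to zero. A cycle through an extra edge would therefore contradict (4). So all $s$ extra edges are bridges, and $G$ has at least $s+1$ components.

Choose sides $c_0,\dots,c_s$ in different components. No two win the same point, so we may assume that $c_1,\dots,c_s$ do not win $j_0$. Each of these wins at least $mr$ points. Hence $c_q$ wins a set $J_q$ of $r$ points that share a label in the clean data attached to $c_q$. Let $J_0$ be a single point won by $c_0$. The sets $J_0,\dots,J_s$ are disjoint.

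**Step 5: Rank.** Let $\Phi$ be the block matrix whose $(q,q')$ block has columns

$$e^{w_{c_q}-H(j)}A_{c_q}x_j,\qquad j\in J_{q'}.$$

By (b), each diagonal block has least singular value at least $\eta/2$. Consider a column $j$ of an off-diagonal block, with $c=c_q$.

- If $j\in c$, the score of $c$ at $j$ is below $H(j)-\lambda$, since $c$ is not adjacent to $c_{q'}$. By (a), the column has norm at most $2e^{-\lambda}$.
- If $j\notin c$, the opposite side has score at most $H(j)$, and its value of $w$ differs from $w_c$ by at most $\Delta$. By (a), the column has norm at most $2\sqrt\epsilon\,e^\Delta=2e^{-\Delta}\le2e^{-\lambda}$.

The off-diagonal part thus has Frobenius norm at most

$$2e^{-\lambda}\sqrt{s(sr+1)}\le3d\,\epsilon^{1/(20sN)}.$$

Let $\kappa$ be the maximum of $20sN(2+\log_2(3d))$ over $1\le r<d/2$. For $\epsilon\le(\eta/2)^\kappa$, the last display is below $\eta/2$, and the inequality $\sqrt r\,\epsilon\le\eta/2$ used in (b) holds too. So $\Phi$ has rank $sr+1$. But $\Phi$ is the product of the stacked matrices $e^{w_{c_q}}A_{c_q}$ with the $d\times(sr+1)$ matrix $[e^{-H(j)}x_j]$. Its rank is at most $d$, a contradiction. ∎

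### C Proof of Theorem 2

Write $\mathcal F=\mathcal F(X)$, and note that $t\le2md$. Take $T\in\mathcal F$, with $W$ and $\Pi$ as in Step 1 above. Since $\epsilon\le\eta/4$, the quadratic form

$$\tfrac14\eta^2\|Wx\|^2-\|\Pi Wx\|^2 \tag{5}$$

is positive at $x_j$ for $j\in T$ and negative at the other columns. Positivity sets of quadratic forms have VC dimension at most $d^2$, so $|\mathcal F|\le(n+1)^{d^2}$.

The next proof uses the indicator-polynomial argument of Anstee and Fleming (2010).

**Lemma 2** *If $\epsilon\le(\eta/2)^\kappa$, any $M$ members of $\mathcal F$ have at most $2tD$ nonempty cells, where $D=\sum_{i\le k}\binom Mi$.*

*Proof.* Give each point its membership pattern in $\{0,1\}^M$. Repeat the following while the surviving points show all $2^s$ patterns on some $s$ coordinates.

By Lemma 1, two of those patterns are each shown by fewer than $t$ points. Their indicators are multilinear polynomials with the same degree-$s$ monomial, with coefficients $\pm1$. Their sum or their difference therefore has degree at most $k$. It is nonzero exactly at the points showing one of the two patterns. Record this polynomial and delete those points.

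Each recorded polynomial is nonzero at a point deleted in its round and vanishes at all points deleted later. The polynomials are thus linearly independent, so there are at most $D$ rounds. At most $(2t-2)D$ points are deleted. The surviving patterns have VC dimension at most $k$, so they number at most $D$. ∎

For a probability measure $\mu$ on $\mathcal F$, let $\rho(i,j)=\mu\{T:T\text{ cuts }\{i,j\}\}$. Put $C_0=512e$.

**Lemma 3** *Under either noise condition of Theorem 2, let $0<\delta\le1$, and let $P\subset[n]$ have all pairwise $\rho$-distances at least $\delta$. Then $|P|\le8t^2(C_0/\delta)^k$.*

*Proof.* We follow Chazelle's proof of Haussler's packing lemma (see Matoušek, 1999). Let $V\ge k$ bound the number of members of $\mathcal F$ that can have all their cells nonempty. Draw $M=\lceil8V/\delta\rceil$ members independently from $\mu$.

Weight each pattern by the number of points of $P$ showing it. Weight each cube edge between occurring patterns by the smaller weight of its endpoints. By the edge density bound, every subgraph has a vertex of degree at most $2V$. Deleting such vertices in turn shows that the total edge weight is at most $2V|P|$.

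Condition on all draws but one. Suppose the last draw splits a cell holding $b\ge1$ points of $P$ into parts of sizes $b_1$ and $b_2$. This contributes weight $\min(b_1,b_2)\ge b_1b_2/b$, whose expectation is at least $\delta(b-1)/2$. Let $\pi$ be the largest possible number of nonempty cells of $M-1$ members. Summing over cells and draws gives

$$M\delta(|P|-\pi)/2\le2V|P|,\qquad\text{so}\qquad|P|\le2\pi.$$

Suppose first that $\epsilon\le(\eta/2)^\kappa$. If $v\ge s$ members have all cells nonempty, then any $s$ of them have all cells of size at least $2^{v-s}$. By Lemma 1 we may take $V=s+\log_2t$. Using Lemma 2 and $(V/k)^k\le2^V=2^{k+1}t$, we get

$$|P|\le4t\left(\frac{8eV}{k\delta}\right)^k\le8t^2(16e/\delta)^k.$$

Suppose instead that $r=1$, so $k=d-1$. Rescale the columns onto an affine hyperplane, which preserves the signs of (5). By Warren's bound, any $v\ge k$ members have at most $(8ev/k)^k$ nonempty cells. This is less than $2^v$ for $v\ge8k$. Taking $V=8k$ gives $|P|\le2(512e/\delta)^k$. ∎

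**Completing the proof.** Consider a round of the method with $|R|=\nu>d$. Let $\mu$ be proportional to the current weights, and put $\delta=C_0(9dt^2/\nu)^{1/k}$.

If $\delta\le1$, a maximal $\delta$-separated subset of $R$ has fewer than $\nu/d$ elements by Lemma 3. One of them is therefore within distance $\delta$ of $d$ other points of $R$. These $d+1$ points are cut with $\mu$-probability at most $d\delta$. If $\delta>1$, that bound holds trivially for any $d+1$ points. So the round multiplies the total weight by at most $1+d\delta$. Since $k\ge2$ and $t\le2md$,

$$d\delta\le6C_0\,m\,d^{5/2}\,\nu^{-1/k}.$$

A member of $\mathcal F$ that cuts $h$ of the chosen sets ends with weight $2^h$, which cannot exceed the total weight. Using $\sum_{\nu\le n}\nu^{-1/k}\le2n^{1-1/k}$ and $\log_2(n+1)\le2n^{1-1/k}$, we obtain

$$h\le d^2\log_2(n+1)+12C_0\,m\,d^{5/2}\sum_{\nu\le n}\nu^{-1/k}\le25\,C_0\,m\,d^{5/2}\,n^{1-1/k}.$$

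Each true cluster belongs to $\mathcal F$, as witnessed by $W=I$ and $S=I$. A column processed in the loop is subspace optimal unless its own cluster cuts the set $U$ chosen in that round. There are at most $m$ clusters, and at most $d$ columns remain after the loop. Hence

$$n\cdot\mathrm{err}\le d+25\,C_0\,m^2d^{5/2}\,n^{1-1/k},$$

which proves the theorem. ∎
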